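# How Rare Can Negative Transfer Be? Realized-Loss Guarantees for Joint-Sparse Multi-Output Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transfer estimator can attain the optimal rate and still be less accurate, on the data at hand, than the target-only fit it replaces. We ask what it costs to keep the probability of this event below $\alpha$, whatever the sources are. The target-only baseline is arbitrary and uses all $n_T$ target observations. The model has $s$ active predictors out of $p$, $K$ responses, and Gaussian noise of known variance $\sigma^2$. We propose *recurrent validation*, which refits the baseline along a path of perturbed responses. If negative transfer means exceeding the baseline error by any fixed factor, then $O(1/\alpha)$ refits suffice, and the cost in squared error per response is of order
$$\frac{\sigma^2}{Kn_T}\min\Big\{\alpha^{-2},\ \sqrt{d\{s\log p+\log(1/\alpha)\}}\Big\},\qquad d=s(K+\log p).$$
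Under a sparsity condition, both this cost and the number of refits are optimal. When every excess counts as negative transfer, we determine exactly when the target-only rate can still be improved. For $K=O(\log p)$ the condition is $\alpha\sqrt{s\log p}\to\infty$. For $K\gg\log p$ it is $\log(1/\alpha)=o(sK)$.

## 1 Introduction

In single-cell studies, a regression of many protein measurements on gene expression is often needed for a cell type with few observed cells. Larger cell types can serve as sources. The analyst then holds two fits, one from the target sample alone and one that borrows from the sources, and wants assurance that borrowing has not made the estimate worse.

Lim and Kolar (2026), henceforth LK, study this problem for a row-sparse target matrix. Their TMTL estimators attain the minimax rate in several regimes, and a projection caps the error at the target-only rate for arbitrary sources. Their simulations use a more demanding criterion, the *negative-transfer frequency*. This is the share of data sets on which a method has larger error than the cross-validated target-only group lasso fitted to the same data. At the largest shift in their main study it is 3–19% for their best estimator. Their theory concerns rates and does not control this frequency. We ask how small it can be made without giving up the gain from transfer.

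There are two obstacles. First, the baseline has already used every target observation. A holdout sample can assess a refit on less data, but after tuning and variable selection that refit may be far from the fit in hand. Second, a confidence ball for the coefficient matrix is usually too large to decide the comparison. With few responses, its radius is of the same order as the target-only error.

Our approach is to perturb the target responses in many small steps, refit the baseline after each step, and validate each refit on the information that the perturbation removed. No refit needs to resemble the original. However, the distribution of the data changes little along the path. So if the original fit is a good one, the path is likely to return to a good fit, and validation then detects it.

### 1.1 Contributions

Theorem 1 controls the negative-transfer frequency, with any fixed relative margin, against an arbitrary baseline. The rule retains the rate of a given transfer estimator up to the additive cost in the abstract. The factor $\alpha^{-2}$ does not depend on $s$, $p$ or $K$. Theorem 2 treats the criterion of LK itself, with no margin.

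Theorem 3 gives a lower bound that matches Theorem 1. The cost is therefore polynomial in $1/\alpha$, although an ordinary holdout comparison costs only $\log(1/\alpha)$. Proposition 1 shows that order $1/\alpha$ refits are also necessary.

The results identify a second benefit of multiple responses. LK show that $K\gtrsim\log p$ removes the selection logarithm from the rate. Corollary 2 shows that beyond this scale the attainable negative-transfer frequency changes from polynomially to almost exponentially small.

### 1.2 Related work

Guarantees for sparse transfer are usually stated for error rates (Li, Cai and Li, 2022; Tian and Feng, 2023; He et al., 2024; LK). Wang and Lin (2026) obtain safe transfer by shrinkage, and Chakraborty and Maity (2026) study the minimax cost of adapting to unknown sources. Baraud, Giraud and Huet (2014) select among arbitrary estimators without splitting the sample. Their oracle inequalities have a remainder of the order of the model complexity, which here is the target-only rate.

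Comparing realized losses goes back to Pitman (1937). The closest work is the c-value of Trippe, Deshpande and Broderick (2021), whose two-stage estimator targets our zero-margin guarantee. They construct exact or approximate bounds for affine estimators and for particular nonlinear ones. To our knowledge, no earlier procedure gives this guarantee for arbitrary baselines while retaining transfer rates, and no lower bound on its cost was known.

Several ingredients are borrowed:

- A single perturbation step is data fission (Oliveira, Lei and Tibshirani, 2024; Leiner et al., 2025).
- Running a Markov chain from the observed data recalls Besag and Clifford (1989). Our counting argument is a noisy form of Poincaré recurrence (Kac, 1947).
- The validation direction follows Javanmard and Montanari (2014).
- The screening statistic and second-moment calculation follow the literature on sparse detection and confidence sets (Ingster, Tsybakov and Verzelen, 2010; Gayraud and Ingster, 2012; Nickl and van de Geer, 2013).
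- The least favorable baseline is a random code, similar to those used in channel simulation (Li and El Gamal, 2018).

### 1.3 Organization and notation

Section 2 states the problem, Section 3 the method, and Section 4 the results. The appendices contain the proofs.

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. The sum and the maximum of the Euclidean row norms are $\|\cdot\|_{2,1}$ and $\|\cdot\|_{2,\infty}$. A matrix is $s$-sparse if it has at most $s$ nonzero rows. Constants $c,C$ may change between lines and depend only on the design constants, unless a subscript $\eta$ indicates dependence on the margin.

## 2 Model and problem setup

As in LK, we observe independent samples
$$Y^\ell=X^\ell B^\ell+E^\ell,\qquad B^\ell\in\mathbb R^{p\times K},\quad \ell=0,\dots,L.$$
The target $\ell=0$ has $n_T$ observations, and all domains together have $N$. The matrix $B^0$ is $s$-sparse, with $s\ge1$ and $p\ge 2s\vee3$. Put
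$$e(B)=\frac{\|B-B^0\|^2}{K},\qquad \psi_K=1+\frac{\log p}{K},\qquad d=sK\psi_K,\qquad r_T=\frac{\sigma^2d}{Kn_T}.$$
Thus $r_T$ is the target-only rate.

Let $\Theta(s,h)$ be the class in which also $\max_\ell\|B^\ell-B^0\|_{2,1}\le h$. For standard Gaussian designs and $s\le p/8$, Theorem 3 of LK shows that every estimator has error $\gtrsim r_{\rm pool}+r_{\rm shift}$, with probability bounded away from zero, somewhere in this class. Here $\omega=1+K^{-1}\log(ep/s)$ and
$$r_{\rm pool}=\frac{\sigma^2s\omega}{N},\qquad r_{\rm shift}=\frac{h^2}{K}\wedge\sigma h\sqrt{\frac{\omega}{Kn_T}}\wedge\frac{\sigma^2s\omega}{n_T}.$$

A *baseline* $T$ is any measurable estimator computed from the entire target sample. Its internal randomization, such as cross-validation folds, is held fixed.

A *candidate* $W$ is any $s$-sparse estimator computed from the sources and the first $\lfloor n_T/2\rfloor$ target observations. Any TMTL estimator yields a candidate with the same rate. Halving $n_T$ changes only constants, and keeping the $s$ largest rows at most doubles the Frobenius error.

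**Definition 1.** Let $\eta\ge0$. An estimator $\widehat B$ is *$(\alpha,\eta)$-safe* for $T$ if
$$\mathbb P\big\{\|\widehat B-B^0\|>(1+\eta)\|T-B^0\|\big\}\le\alpha$$
for every $s$-sparse $B^0$ and all $B^1,\dots,B^L$.

For $\eta=0$ the left side is the population negative-transfer frequency of LK. Throughout, $e^{-d}\le\alpha\le1/2$, and
$$\tau_\alpha=\sqrt{d\{s\log p+\log(1/\alpha)\}},\qquad \rho_\alpha=\alpha^{-2}\wedge\tau_\alpha .$$
In this range $\tau_\alpha\le\sqrt2\,d$.

## 3 Recurrent validation

Let $(X,Y)$ be the $n=\lceil n_T/2\rceil$ target observations that $W$ did not use. Set
$$A=\frac{X}{\sqrt n},\qquad \theta=\frac{\sqrt n(B^0-W)}{\sigma},\qquad y=\frac{Y-XW}{\sigma}.$$
Given $X$ and all the other data, $y\sim N(A\theta,I)$ and $\theta$ is $2s$-sparse.

For $y'\in\mathbb R^{n\times K}$, let $T(y')$ be the baseline refitted with $Y$ replaced by $XW+\sigma y'$. Put $t(y')=\sqrt n\{T(y')-W\}/\sigma$ and $t=t(y)$. In these units the candidate has error $\|\theta\|$ and the baseline has error $\|t-\theta\|$. Each rule below either *switches* to $W$ or keeps $T$.

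### 3.1 Computation

The baseline is better exactly when $\langle\theta,t\rangle>\|t\|^2/2$, so we look for signal in the direction of $t$. Let $\kappa$ and $\nu$ be the design constants of Section 4.1. Define $M(y')$ as the matrix of least Frobenius norm satisfying
$$\Big\|\kappa A^\top M-\frac{t(y')}{\|t(y')\|}\Big\|_{2,\infty}\le\nu. \tag{1}$$
Set $M(y')=0$ if $t(y')=0$ or (1) is infeasible.

**The test $V(a,\epsilon,k)$.** Start from $y_0=y$. With independent standard Gaussian matrices $\omega_i$, compute, for $1\le i\le2k$,
$$y_i=e^{-\epsilon}y_{i-1}+\sqrt{1-e^{-2\epsilon}}\,\omega_i,\qquad v_i=\frac{y_0-e^{-i\epsilon}y_i}{1-e^{-2i\epsilon}}. \tag{2}$$
The test *passes* if $\langle M(y_i),v_i\rangle<2a$ for all these $i$. The matrix $v_i$ has mean $A\theta$ and is independent of $y_i$, so it is a validation sample for the $i$th refit.

**The recurrence rule.** The inputs are $\alpha$, a level $\beta\in(0,1/2]$, a gap $g>0$ and a ratio $\lambda\ge1$. Let $b=2\log(8/\beta)$. For integers $j\ge0$, put
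$$g_j=2^jg,\quad a_j=\frac{g_j}{16\kappa},\quad \epsilon_j=\frac{(j+1)b}{a_j^2},\quad k_j=\Big\lceil\frac{12}{\alpha}\big\{(j+1)^2\wedge\log_2(8\lambda)\big\}\Big\rceil .$$
If $\|t\|<g$, keep $T$. Otherwise find $j$ with $g_j\le\|t\|<2g_j$, and switch if $V(a_j,\epsilon_j,k_j)$ passes. This takes $O(\alpha^{-1}\log(8\lambda))$ refits and as many convex programs (1).

**The screening rule.** Let $U$ be the sum of the $2s$ largest of the numbers $\|A_j^\top y\|^2-K\|A_j\|^2$, where $A_j$ is column $j$ of $A$. Put
$$x=2s\log p+\log\frac{8}{\alpha\beta},\qquad \xi=6\kappa^2\big(\sqrt{sKx}+x\big)\le Cb\,\tau_\alpha .$$
Switch if $8\kappa^4(U+\xi)\le\|t\|^2$. No refits are needed.

### 3.2 Hyperparameter selection

Let $C_0$, and then $C_0'$, be sufficiently large constants.

*Positive margin.* If $\tau_\alpha\le\alpha^{-2}$, use the screening rule. Otherwise use the recurrence rule with $\lambda=1+1/\eta$ and $g=C_0\lambda b/\alpha$.

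*Zero margin.* Set
$$g^2=C_0'\Big(\frac{b\sqrt\xi}{\alpha}+\frac{\xi s\log p}{n}\Big),\qquad \lambda=\frac{3\kappa^2\sqrt\xi}{g}.$$
If $g^2\ge\xi$, use the screening rule. Otherwise switch when the recurrence rule does and also $U\le\|t\|^2+\xi$.

## 4 Error bounds and a minimax lower bound

### 4.1 Technical conditions

**Assumption 1.** The target design rows are independent, centered and uniformly sub-Gaussian, with covariance eigenvalues bounded away from zero and infinity.

**Assumption 2.** The target errors are independent $N(0,\sigma^2)$ variables, independent of the design, and $\sigma$ is known.

If $s\log p\le cn_T$, there is a constant $\kappa\ge1$ such that the following event $\mathcal E$ has probability at least $1-Ce^{-cn_T}$ (Appendix A.1). With $\nu=\kappa\sqrt{\log p/n}$,
$$\begin{aligned}\|\Delta\|&\le\kappa\|A\Delta\|+\nu\|\Delta\|_{2,1}&&\text{for all }\Delta,\\ \kappa^{-1}\|\Delta\|&\le\|A\Delta\|\le\kappa\|\Delta\|&&\text{for all $2s$-sparse }\Delta.\end{aligned} \tag{3}$$
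All rules keep $T$ when $\mathcal E$ fails. Apart from the calls to the baseline, this check is the only step that may take superpolynomial time. Omitting it adds $Ce^{-cn_T}$ to the negative-transfer frequency.

### 4.2 Upper bounds

**Theorem 1 (Positive margin).** *Fix $\eta>0$. Suppose Assumptions 1–2 hold and $s\log p\le c_\eta n_T$. For every baseline $T$ and candidate $W$, the positive-margin rule is $(\alpha,\eta)$-safe for $T$ and uses at most $C_\eta/\alpha$ refits. With probability at least $1-\beta-Ce^{-cn_T}$, its output satisfies*
$$e(\widehat B)\le C\,e(W)+C_\eta\log^2(8/\beta)\,\frac{\sigma^2\rho_\alpha}{Kn_T}.$$

**Theorem 2 (Zero margin).** *Suppose Assumptions 1–2 hold and $s\log p\le cn_T$. For every $T$ and $W$, the zero-margin rule is $(\alpha,0)$-safe for $T$ and uses at most $C\log(2d)/\alpha$ refits. With probability at least $1-\beta-Ce^{-cn_T}$,*
$$e(\widehat B)\le C\,e(W)+C\log^2(8/\beta)\,\frac{\sigma^2}{Kn_T}\Big(\sqrt{\tau_\alpha\rho_\alpha}+\tau_\alpha\frac{s\log p}{n_T}\Big).$$

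**Remark 1 (Comparison with target-certified projection).** The projection of LK caps the error at a constant multiple of $r_T$ and is calibrated with the true sparsity. Theorem 2 caps it, with probability $1-\alpha$, at the realized error of the chosen baseline. That baseline need not be sparse, continuous or stable. In Theorem 1, $s$ may be replaced by any upper bound that satisfies the sample-size condition, and the cost factor remains at most $\alpha^{-2}$.

### 4.3 A minimax lower bound

We use the Gaussian submodel of LK, with $N(0,I_p)$ design rows and noise variance $\sigma^2$ in every domain. For a large universal $C$, assume
$$p\ge C\vee s^3,\qquad K\le p\wedge n_T,\qquad n_T\ge Cs^2\psi_K\log^2p. \tag{4}$$

Let $\widehat B^{\rm tar}$ be the target-only group lasso with the theoretical penalty of LK. Call a baseline *near-lasso* if it equals $\widehat B^{\rm tar}$ whenever that fit is nonzero and always satisfies $\|T-\widehat B^{\rm tar}\|^2/K\le r_T$. Such baselines attain the target-only rate. Write $\mathbb P_0$ for the law under $B^0=\dots=B^L=0$, where the sources agree perfectly with the target.

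**Theorem 3 (Cost of safety).** *Suppose (4) holds and $e^{-d}\le\alpha\le c$. There is a near-lasso baseline $T$ such that every estimator that is $(\alpha,\eta)$-safe for $T$, for some $\eta\ge0$, satisfies*
$$\mathbb P_0\Big\{e(\widehat B)\ge c\,\frac{\sigma^2\rho_\alpha}{Kn_T}\Big\}\ge\frac12 .$$

The estimator in Theorem 3 may know the entire function $T$ and use unlimited computation. Now consider *$k$-refit rules*. These learn about $T$ only through its value on the observed sample and on $k$ further samples, chosen adaptively. Put $\tau_*=\sqrt{ds\log p}$.

**Proposition 1 (Number of refits).** *Suppose (4) holds and $k+1<1/(7\alpha)$. If a $k$-refit rule is $(\alpha,\eta)$-safe for every near-lasso baseline, then for one such baseline*
$$\mathbb P_0\Big\{e(\widehat B)\ge c\,\frac{\sigma^2\tau_*}{Kn_T}\Big\}\ge\frac12 .$$

When $K=O(\log p)$ we have $\tau_*\asymp d$, so such a rule cannot improve on the target-only rate.

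### 4.4 Matching regimes and the zero-margin gap

Table 1 collects the bounds.

| | $\alpha^{-2}\le\tau_\alpha$ | $\alpha^{-2}\ge\tau_\alpha$ |
|---|---|---|
| Lower bound, any $\eta\ge0$ | $\alpha^{-2}$ | $\tau_\alpha$ |
| Upper bound, fixed $\eta>0$ | $\alpha^{-2}$ | $\tau_\alpha$ |
| Upper bound, $\eta=0$ | $\sqrt{\tau_\alpha}/\alpha+\tau_\alpha s\log p/n_T$ | $\tau_\alpha$ |

*Table 1. Cost of safety, up to constants, in units of $\sigma^2/(Kn_T)$.*

In both corollaries, consider a sequence of Gaussian submodels satisfying (4), with $p\to\infty$ and $e^{-d}\le\alpha\le c$.

**Corollary 1 (Constrained minimax rate).** *Fix $\eta>0$. Suppose some candidate attains the rate $r_{\rm pool}+r_{\rm shift}$ in probability on $\Theta(s,h)$, as TMTL does in the matching regimes of LK, Table 1. Against the least favorable baseline, the minimax rate of $(\alpha,\eta)$-safe estimators on $\Theta(s,h)$ is*
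$$r_{\rm pool}+r_{\rm shift}+\frac{\sigma^2\rho_\alpha}{Kn_T}.$$

Theorem 1 gives the upper bound. The lower bound combines Theorem 3 with that of LK, since the zero tuple belongs to $\Theta(s,h)$. At $h=0$, safety is free precisely when $\rho_\alpha\lesssim dn_T/N$. In particular, a frequency of order $\sqrt{N/(n_Td)}$ is compatible with the pooled rate.

For $\eta=0$ the first column of Table 1 leaves a gap. The gap does not affect the condition under which transfer can help.

**Corollary 2 (Zero-margin threshold).** *Suppose some candidate has error $o_P(r_T)$ uniformly on $\Theta(s,h)$. Every sequence of baselines admits $(\alpha,0)$-safe estimators with error $o_P(r_T)$ uniformly on $\Theta(s,h)$ if and only if $\rho_\alpha=o(d)$. For $K=O(\log p)$ this means $\alpha\sqrt{s\log p}\to\infty$. For $K/\log p\to\infty$ it means $\log(1/\alpha)=o(sK)$.*

Necessity is Theorem 3. For sufficiency, note that $\tau_\alpha\le\sqrt2\,d$ and that (4) gives $s\log p/n_T\to0$. The last factor in Theorem 2 is then $o(d)$, and we let $\beta\to0$ slowly.

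## 5 Discussion

Negative transfer can be made rare against any target-only procedure without withholding data from that procedure. With few responses, its frequency cannot fall to order $(s\log p)^{-1/2}$ unless the gain in rate is given up. Many responses remove this limit, because detecting a discrepancy then becomes much cheaper than estimating it.

We have not determined the zero-margin cost when $\alpha^{-2}\ll\tau_\alpha$, and the lower bounds require (4), which is stronger than the condition for the upper bounds. The method uses Gaussian noise of known variance and known bounds on the design constants. Its constants have not been optimized, and we report no numerical study.

## Appendix A. Proofs of Theorems 1 and 2

### A.1 High-probability ingredients

Lemma C.2 of LK with $K=1$, based on Loh and Wainwright (2012), states the following under Assumption 1. With probability at least $1-Ce^{-cn}$, every $u\in\mathbb R^p$ satisfies
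$$c\|u\|^2-C\frac{\log p}{n}\|u\|_1^2\le\|Au\|^2\le C\|u\|^2+C\frac{\log p}{n}\|u\|_1^2 .$$
Sum this over the columns of $\Delta$. By Minkowski's inequality, their squared $\ell_1$ norms sum to at most $\|\Delta\|_{2,1}^2$, which is at most $2s\|\Delta\|^2$ for $2s$-sparse $\Delta$. This gives (3).

For the rest of this appendix, condition on everything except $Y$ and the $\omega_i$, and assume $\mathcal E$ holds.

**Lemma A.1 (Validation direction).** *If $t(y')\ne0$, then (1) is feasible, $\|M(y')\|\le1$, and*
$$\kappa\langle M(y'),A\theta\rangle\ge\frac{\langle t(y'),\theta\rangle}{\|t(y')\|}-\nu\sqrt{2s}\,\|\theta\| .$$

*Proof.* The compact convex set $\{\kappa A^\top M+D:\|M\|\le1,\ \|D\|_{2,\infty}\le\nu\}$ has support function $\kappa\|A\Delta\|+\nu\|\Delta\|_{2,1}$. By (3) it contains the unit Frobenius ball, which proves the first two claims. For the third, pair the matrix in (1) with $\theta$ and use $\|\theta\|_{2,1}\le\sqrt{2s}\|\theta\|$. ∎

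**Lemma A.2 (Screening).** *With probability at least $1-\alpha\beta/2$,*
$$\frac{\|\theta\|^2}{2\kappa^4}-\xi\le U\le2\kappa^4\|\theta\|^2+\xi. \tag{5}$$

*Proof.* Write $y=A\theta+Z$. For a set $J$ of $2s$ columns, let $m_J=\|A_J^\top A\theta\|$. Then $U$ is the maximum over $J$ of
$$m_J^2+2\langle A_JA_J^\top A\theta,Z\rangle+\big(\|A_J^\top Z\|^2-K\|A_J\|^2\big).$$
The second term is Gaussian with standard deviation at most $2\kappa m_J$. Except with probability $2e^{-x}$, its absolute value is at most $2\kappa m_J\sqrt{2x}\le m_J^2/2+4\kappa^2x$.

The third term is a centered weighted sum of at most $2sK$ independent $\chi_1^2$ variables, with weights $w_i\in[0,\kappa^2]$. By Lemma 1 of Laurent and Massart (2000), except with probability $2e^{-x}$ its absolute value is at most
$$2\|w\|_2\sqrt x+2\|w\|_\infty x\le2\kappa^2\big(\sqrt{2sKx}+x\big).$$

A union bound over at most $p^{2s}$ sets costs $\alpha\beta/2$. Finally, (3) gives $m_J\le\kappa^2\|\theta\|$ for all $J$, and $m_J\ge\|\theta\|/\kappa^2$ when $J$ contains the support of $\theta$. ∎

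### A.2 The recurrence inequality

The next lemma is the main step. Part (ii) concerns the direction chosen on the original data, although the test validates only directions chosen on perturbed data.

**Lemma A.3 (Recurrence).** *Let $y\sim N(\mu,I)$ in a Euclidean space, and let $M$ be any measurable map into the unit ball. Suppose $\epsilon a^2\ge4$ and $k\epsilon\le1/4$.*

*(i) If $\|\mu\|\le a$, then $V(a,\epsilon,k)$ fails with probability at most $2e^{-\epsilon a^2/2}$.*

*(ii) If $2k\epsilon\|\mu\|\le1$, then*
$$\mathbb P\big\{V(a,\epsilon,k)\text{ passes and }\langle M(y),\mu\rangle\ge4a\big\}\le\frac2k .$$

*Proof.* For the analysis, start the chain (2) at time $-k$ from $y_{-k}\sim N(e^{k\epsilon}\mu,I)$ and run it indefinitely. Then $y_i\sim N(e^{-i\epsilon}\mu,I)$ and $\operatorname{Cov}(y_i,y_l)=e^{-|l-i|\epsilon}I$. The part from time 0 onward has the law used by the test. For $i<j$, define
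$$v_{ij}=\frac{y_i-e^{-(j-i)\epsilon}y_j}{1-e^{-2(j-i)\epsilon}} .$$
This Gaussian vector has mean $e^{-i\epsilon}\mu$ and covariance $\{1-e^{-2(j-i)\epsilon}\}^{-1}I$. It is uncorrelated with, and hence independent of, $(y_l)_{l\ge j}$.

If $j-i\le2k$, then $2(j-i)\epsilon\le1$, so the coordinate variance of $v_{ij}$ is at most $1/\{(j-i)\epsilon\}$. Given $(y_l)_{l\ge j}$, the statistic $\langle M(y_j),v_{ij}\rangle$ therefore deviates from its mean by $a$ or more, in a specified direction, with probability at most
$$e^{-(j-i)\epsilon a^2/2}\le e^{-2(j-i)}. \tag{6}$$

For (i), take $i=0$. Each conditional mean is at most $a$, and summing the left side of (6) over $j\ge1$ proves the claim.

For (ii), let $F_i$, $|i|\le k$, be the event that $\langle M(y_i),\mu\rangle\ge4a$ and the test computed from $y_i,\dots,y_{i+2k}$ passes. We must bound $\mathbb P(F_0)$.

*The events are nearly disjoint.* Let $-k\le i<j\le k$. The event $F_j$ is determined by $(y_l)_{l\ge j}$. On $F_j$, the conditional mean of $\langle M(y_j),v_{ij}\rangle$ is at least $4ae^{-1/4}\ge3a$. The event $F_i$ requires this statistic to be below $2a$. By (6),
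$$\mathbb P(F_i\cap F_j)\le e^{-2(j-i)}\,\mathbb P(F_j).$$
Since $\sum_{m\ge1}e^{-2m}<1/6$, Bonferroni's inequality yields
$$1\ge\sum_j\mathbb P(F_j)-\sum_{i<j}\mathbb P(F_i\cap F_j)\ge\frac56\sum_{|j|\le k}\mathbb P(F_j). \tag{7}$$

*Their probabilities are comparable.* Let $\varphi$ be the standard Gaussian density. The chain is time-homogeneous, so there is a single function $q\ge0$ with
$$\mathbb P(F_i)=\int q(z)\,\varphi(z-e^{-i\epsilon}\mu)\,dz\qquad\text{for all }i.$$
For real $u$,
$$\frac{\varphi(z-(1+u)\mu)}{\varphi(z-\mu)}=\exp\Big\{u\langle\mu,z-\mu\rangle-\frac{u^2\|\mu\|^2}{2}\Big\}.$$
For $1\le i\le k$, the two values $u=e^{\pm i\epsilon}-1$ have opposite signs and satisfy $|u|\,\|\mu\|\le2k\epsilon\|\mu\|\le1$. At each $z$, one of the two ratios is thus at least $e^{-1/2}$. Hence
$$\mathbb P(F_i)+\mathbb P(F_{-i})\ge e^{-1/2}\,\mathbb P(F_0).$$
Summing over $i$ and using (7) gives $\mathbb P(F_0)\le6e^{1/2}/(5k)\le2/k$. ∎

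### A.3 The recurrence rule

**Lemma A.4.** *Suppose*
$$g\ge C_0\lambda b/\alpha,\qquad \lambda\nu\sqrt{2s}\le1/8. \tag{8}$$
*Then the recurrence rule satisfies*
$$\mathbb P\big\{\text{switch},\ \|t-\theta\|<\|\theta\|\le\lambda\|t\|\big\}\le\alpha/2, \tag{9}$$
$$\mathbb P\big\{\text{keep }T,\ \|t\|\ge g\vee32\kappa^2\|\theta\|\big\}\le\beta/2. \tag{10}$$

*Proof.* We have $\epsilon_ja_j^2=(j+1)b\ge4$. Since $(j+1)^3\le8\cdot2^j$, for large $C_0$ we also have
$$k_j\epsilon_j\le\frac{Cb}{\alpha g g_j}\le\frac1{4\kappa\lambda g_j}\le\frac14. \tag{11}$$
Lemma A.3 therefore applies at each fixed $j$, with $\mu=A\theta$.

Suppose the event in (9) occurs and the rule selects $j$. Then $\langle t,\theta\rangle>\|t\|^2/2$, so $\|t\|<2\|\theta\|$. Consequently
$$\frac{\|\theta\|}{2\lambda}<g_j<2\|\theta\| .$$
These inequalities define a nonrandom set $\mathcal J$ of at most $\log_2(8\lambda)$ indices. For $j\in\mathcal J$, (3) and (11) give $2k_j\epsilon_j\|A\theta\|\le1$. On the event in question, Lemma A.1 and (8) give
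$$\langle M(y),A\theta\rangle\ge\kappa^{-1}(g_j/2-g_j/4)=4a_j .$$
By Lemma A.3(ii), the probability in (9) is at most
$$\sum_{j\in\mathcal J}\frac2{k_j}\le\frac\alpha6\sum_{j\in\mathcal J}\Big\{\frac1{(j+1)^2}+\frac1{\log_2(8\lambda)}\Big\}\le\frac\alpha2 .$$

On the event in (10), the selected $j$ satisfies $a_j\ge\kappa\|\theta\|\ge\|A\theta\|$, and its test fails. Lemma A.3(i) and a union bound over such $j$ give probability at most $2\sum_{j\ge0}(\beta/8)^{j+1}\le\beta/2$. ∎

### A.4 Completion of the proofs

Negative transfer can occur only when a rule switches. A switch gives normalized error $\|\theta\|$, and keeping $T$ gives error at most $\|t\|+\|\theta\|$. For the error bounds it therefore suffices to bound $\|t\|$ when $T$ is kept, then square and multiply by $\sigma^2/(Kn)$.

*The screening rule.* Work on (5). A switch implies $\|\theta\|\le\|t\|/2$, and hence $\|\theta\|\le\|t-\theta\|$. The rule is thus $(\alpha,0)$-safe. Keeping $T$ implies $\|t\|^2\le16\kappa^8\|\theta\|^2+16\kappa^4\xi$.

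*Proof of Theorem 1.* If $\tau_\alpha\le\alpha^{-2}$, the preceding paragraph and $\xi\le Cb\tau_\alpha$ suffice. Otherwise (8) holds, by the choice of $g$ and $c_\eta$. If $\|\theta\|>(1+\eta)\|t-\theta\|$, the triangle inequality gives $\|\theta\|<(1+1/\eta)\|t\|=\lambda\|t\|$. Safety follows from (9), and the error bound from (10). ∎

*Proof of Theorem 2.* The case $g^2\ge\xi$ is covered by the screening rule, with remainder $\xi$. If $g^2<\xi$, then $\lambda\ge1$, and (8) holds for large $C_0'$. A switch requires $\|t\|\ge g$ and $U\le\|t\|^2+\xi$. On (5) these imply
$$\|\theta\|^2\le2\kappa^4(\|t\|^2+2\xi)\le\lambda^2\|t\|^2 .$$
Safety follows from (9) and Lemma A.2.

On (5), the inequality $U>\|t\|^2+\xi$ implies $\|t\|^2<2\kappa^4\|\theta\|^2$. Together with (10), this gives $\|t\|^2\le C\|\theta\|^2+g^2$ whenever $T$ is kept, except with probability $\beta$.

In both cases the remainder is a constant multiple of
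$$g^2\wedge\xi\le Cb^2\Big(\sqrt{\tau_\alpha\rho_\alpha}+\tau_\alpha\frac{s\log p}{n_T}\Big).$$
Finally, $\lambda^2\le C\sqrt\xi/b\le C\sqrt d$, which bounds the number of refits. ∎

## Appendix B. Proofs of the lower bounds

All source matrices are zero in this appendix, so the sources act only as independent randomization. Redefine $A=X^0/\sqrt{n_T}$, $y=Y^0/\sigma$, $\theta=\sqrt{n_T}B^0/\sigma$ and $\widehat\theta=\sqrt{n_T}\widehat B/\sigma$. Let $P_\theta$ be the law of $z=(A,y)$, and let $Q=P_0$. The likelihood ratio is
$$f_\theta(z)=\exp\{\langle A\theta,y\rangle-\|A\theta\|^2/2\}.$$

We construct a baseline that sometimes returns the true matrix exactly, on data that look like pure noise.

### B.1 A random-code baseline

**Lemma B.1.** *Let $\pi$ be a finitely supported prior, $\delta\in(0,1]$, and $I$ an interval of length $w\ge1$. Suppose*
$$Q\Big\{\int f_\theta\,\mathbf 1\{\log f_\theta\in I\}\,\pi(d\theta)\ge\delta\Big\}\ge0.9. \tag{12}$$
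*There is a measurable map $\vartheta(z)$ into the support of $\pi$ such that every $\phi(z)\in[0,1]$ with $E_Q\phi\ge0.4$ satisfies*
$$\max_\theta E_\theta\big[\phi\,\mathbf 1\{\vartheta=\theta\}\big]\ge\frac{\delta}{300w}.$$

*Proof.* Consider the integers $l$ for which $[l,l+1)$ meets $I$ and $e^{l+1}\ge\delta/2$. There are at most $3w$ of them. Put $\pi_l(z)=\pi\{\theta:\log f_\theta(z)\in[l,l+1)\}$. Likelihood ratios below $\delta/2$ contribute at most $\delta/2$ to the integral. On the event in (12), therefore, $\sum_le^{l+1}\pi_l(z)\ge\delta/2$.

For each $l$, draw $m_l=\lceil6e^{l+1}/\delta\rceil\le8e^{l+1}/\delta$ independent codewords $\theta_{lm}$ from $\pi$. Call $(l,m)$ a *hit* for $z$ if $\log f_{\theta_{lm}}(z)\in[l,l+1)$. For $z$ in the event in (12), the probability of no hit is at most $\exp\{-\sum_lm_l\pi_l(z)\}\le e^{-3}$. Some fixed codebook thus has a hit with $Q$-probability at least $0.85$.

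Let $\vartheta$ return the codeword of the first hit, or a fixed support point if there is none. Let $D_{lm}$ be the event that $(l,m)$ is the first hit. Then
$$\frac14\le\sum_{l,m}E_Q[\phi\mathbf 1_{D_{lm}}]\le\sum_{l,m}e^{-l}E_{\theta_{lm}}[\phi\mathbf 1_{D_{lm}}]\le\frac{24ew}{\delta}\max_\theta E_\theta[\phi\mathbf 1\{\vartheta=\theta\}].$$
Since $96e<300$, the claim follows. ∎

### B.2 Two priors

Let $G=A^\top A$. By Bernstein's inequality and a union bound, all entries of $G-I_p$ are at most $C\sqrt{\log p/n_T}$ in absolute value, with probability at least $0.99$. Call this event $\mathcal G$. On $\mathcal G$, condition (4) implies that every $s\times s$ submatrix $H$ of $G-I_p$ satisfies
$$\|H\|^2\le\frac1{\psi_K\log p}. \tag{13}$$
For a prior $\pi$, write $\bar f=\int f_\theta\,d\pi$ and $P_\pi=\int P_\theta\,d\pi$.

**Lemma B.2 (Random support).** *Let $1\le r^2\le c_0\tau_*$, with $c_0$ a small universal constant. Let $\pi$ choose $s$ rows uniformly and fill them with independent signs of magnitude $\gamma=r/\sqrt{sK}$. Then $\mathrm{TV}(P_\pi,Q)\le0.03$, and (12) holds with $\delta=1/2$ and $w=60r$.*

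*Proof.* Let $\theta,\theta'$ be independent draws with supports $S,S'$. By Cauchy–Schwarz,
$$E_Q[\bar f^2\mid A]=Ee^{\langle\theta,G\theta'\rangle}\le\big(Ee^{2\langle\theta,\theta'\rangle}\big)^{1/2}\big(Ee^{2\langle\theta,(G-I_p)\theta'\rangle}\big)^{1/2}.$$

We have $K\gamma^4\le c_0^2\psi_K\log p$ and $K\gamma^2\le c_0\sqrt{(K+\log p)\log p}$. Use the first bound when $K\ge\log p$ and the second otherwise. For $c_0\le1/24$ this gives
$$K\log\cosh(2\gamma^2)\le2K(\gamma^2\wedge\gamma^4)\le\tfrac16\log p .$$
Since $\mathbb P(J\subset S')\le(s/p)^{|J|}$ for each $J$, and $s^3\le p$,
$$Ee^{2\langle\theta,\theta'\rangle}\le E\,p^{|S\cap S'|/6}\le(1+sp^{-5/6})^s\le\exp(p^{-1/6}).$$

For the second factor, condition on $S,S'$ and put $H=(G-I_p)_{SS'}$. Replacing independent sign vectors $\varepsilon,\varepsilon'$ in turn by standard Gaussian vectors can only increase the following expectation, so
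$$Ee^{2\gamma^2\varepsilon^\top H\varepsilon'}\le\det(I_s-4\gamma^4H^\top H)^{-1/2}\le e^{4\gamma^4\|H\|^2}.$$
Here we used $4\gamma^4\|H\|^2\le1/2$, which follows from (13). Multiplying over the $K$ independent columns gives at most $e^{4c_0^2}$.

For small $c_0$ and large $p$, it follows that $\operatorname{Var}_Q(\bar f\mid A)\le10^{-3}$ on $\mathcal G$. This proves the total variation bound and gives $Q(\bar f<3/4)\le0.03$.

Condition (4) implies $r^2\le n_T$. Under $P_\theta$, the variable $\log f_\theta$ has mean $r^2/2$ and variance
$$r^2+\tfrac14\operatorname{Var}\|A\theta\|^2\le r^2+\frac{r^4}{2n_T}\le2r^2 .$$
Take $I=[r^2/2-30r,\ r^2/2+30r]$. By Chebyshev's inequality, the part of $\bar f$ with $\log f_\theta\notin I$ has $Q$-expectation at most $2/900$. It exceeds $1/4$ with probability below $0.01$. This proves (12). ∎

**Lemma B.3 (Fixed support).** *Suppose $6s\log p<\log(1/\alpha)\le d$. Let $\pi$ fill the first $s$ rows with independent signs of magnitude $\gamma$, where $\gamma^4=c_1\log(1/\alpha)/d$ and $c_1$ is a small universal constant. Then (12) holds with $\delta=\alpha^{1/3}$ and $w\le42\alpha^{-1/3}$.*

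*Proof.* Put $S=\{1,\dots,s\}$ and $\zeta=A_S^\top y$. Under $Q$ and given $A$, the columns of $\zeta$ are independent $N(0,G_{SS})$ vectors. On $\mathcal G$, the operator norm of $G_{SS}$ is at most 2.

Tilt $\pi$ by $e^{\langle\theta_S,\zeta\rangle}$. The entries stay independent and have means $\gamma\tanh(\gamma\zeta_{jk})$. The tilted mean of $\|A\theta\|^2$ is therefore at most $\gamma^2K\operatorname{tr}G_{SS}+2\gamma^4\|\zeta\|^2$. Jensen's inequality and $\log\cosh u\ge u^2/2-u^4/12$ yield
$$\log\bar f\ge\frac{\gamma^2}{2}\big(\|\zeta\|^2-K\operatorname{tr}G_{SS}\big)-\gamma^4\sum_{j,k}\Big(\frac{\zeta_{jk}^4}{12}+\zeta_{jk}^2\Big).$$
The first term is centered with variance at most $2sK\gamma^4$. The subtracted term has mean at most $3sK\gamma^4$. With conditional probability at least $0.95$, then,
$$\log\bar f\ge-C\{1+c_1\log(1/\alpha)\}\ge\log(2\delta).$$
The last step holds because $c_1$ is small, $\alpha<p^{-6}$ and $p$ is large.

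Every $\log f_\theta$ is at most half the squared norm of the projection of $y$ onto the columns of $A_S$. By Markov's inequality, this is at most $20sK$ with probability at least $0.975$. Take $I=[\log\delta,\ 20sK]$. Ratios below $\delta$ contribute at most $\delta$ to $\bar f$, so (12) holds. Finally, $w\le21d\le42p^2\le42\alpha^{-1/3}$. ∎

### B.3 Proof of Theorem 3

We first choose a prior supported on $\{\|\theta\|=r\}$.

- If $\log(1/\alpha)\le6s\log p$, then $\tau_\alpha\asymp\tau_*$. Use Lemma B.2 with $r=(10^{-5}/\alpha)\wedge\sqrt{c_0\tau_*}$, which is at least 1 for small $\alpha$ and large $p$.
- Otherwise $sK\ge5d/6$. Use Lemma B.3, for which $r^2=sK\gamma^2\asymp\tau_\alpha$.

In both cases $c\rho_\alpha\le r^2\le d$ and $\delta/(300w)>\alpha$.

With $\vartheta$ from Lemma B.1, define the near-lasso baseline
$$T=\widehat B^{\rm tar}+\frac{\sigma}{\sqrt{n_T}}\,\vartheta(z)\,\mathbf 1\{\widehat B^{\rm tar}=0\}. \tag{14}$$
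Lemma E.1 of LK bounds the largest row norm of the score at the truth by half the penalty, with probability at least $1-Cpe^{-cn_T}-C/p$. Under $Q$ that event forces $\widehat B^{\rm tar}=0$. By (4), $Q(\widehat B^{\rm tar}=0)\ge0.95$.

Suppose $\mathbb P_0(\|\widehat\theta\|<r/2)>1/2$. Then
$$\phi(z)=\mathbb P(\|\widehat\theta\|<r/2\mid z)\,\mathbf 1\{\widehat B^{\rm tar}=0\}$$
has $E_Q\phi\ge0.45$. By Lemma B.1, there is a $\theta$ under which, with probability greater than $\alpha$, the baseline equals $B^0$ exactly while $\|\widehat\theta-\theta\|>r/2$. This contradicts safety for every $\eta$. Hence $e(\widehat B)\ge\sigma^2r^2/(4Kn_T)$ with $\mathbb P_0$-probability at least $1/2$. ∎

### B.4 Proof of Proposition 1

Use the prior of Lemma B.2 with $r^2=c_0\tau_*$. Partition the sample space into finitely many cells $D$, on each of which the posterior $\pi(\cdot\mid z)$ is within total variation $0.01$ of a fixed law $\pi_D$. Any labeling of the cells by support points defines a map $\vartheta$, and hence a baseline (14).

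Suppose the rule has $\mathbb P_0(\|\widehat\theta\|<r/2)>1/2$ for every labeling. Let $\mathcal A=\{\widehat B^{\rm tar}=0,\ \|\widehat\theta\|<r/2\}$, and consider three experiments.

1. Draw $z\sim Q$ and independent labels from the laws $\pi_D$. Then $\mathcal A$ has probability at least $0.45$.
2. Draw $\theta\sim\pi$, $z\sim P_\theta$ and labels as before. Then relabel the cell containing $z$ by $\theta$. The joint law of $z$ and the labels is within total variation $0.04$ of that in experiment 1, so $\mathcal A$ has probability at least $0.4$.
3. Use the same $\theta$, $z$, original labels and randomization as in experiment 2. Mark each cell independently with probability $q=1/(k+1)$, and relabel the marked cells by $\theta$.

Experiments 2 and 3 produce the same run if the cell of $z$ is marked and no other cell queried in experiment 2 is marked. Given experiment 2, this has probability at least $q(1-q)^k\ge1/\{e(k+1)\}$. If $\mathcal A$ also occurs, the baseline is exact and the rule is not. Negative transfer in experiment 3 therefore has probability at least
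$$\frac{0.4}{e(k+1)}>\frac1{7(k+1)}>\alpha .$$
But in experiment 3 the baseline is independent of $z$ given $\theta$, so safety bounds this probability by $\alpha$. This contradiction proves the proposition. ∎
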